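\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\DG}{\mathit{DG}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Extending Fages' Theorem to Disjunctive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Fages, a finite normal program whose dependency graph has no odd-cycle has a stable model. Baselice, Bonatti and Criscuolo asked how this extends to disjunctive programs, whose graphs also have edges between atoms that share a head. We determine how far such an extension can go. (i)~It is coNEXP-complete to decide whether all the disjunctive programs whose dependency graph is contained in (or is equal to) a given finite graph have a stable model, even for graphs without odd-cycles. So, with no complexity assumption, neither these graphs nor their complement can be described by polynomial-time checkable certificates. (ii)~Among the sufficient conditions preserved under homomorphic preimages, the weakest has a simple description. It generalizes order consistency, applies to all countable ground programs, and can be tested in linear time on finite graphs. (iii)~Ground queries to a finitely recursive disjunctive program are decidable, given a finite set containing the atoms at which this condition fails. The absence of odd-cycles alone does not make them decidable.
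\end{abstract}

\section{Introduction}

In Answer Set Programming the solutions of a problem are the stable models of a logic program \cite{GL91}. A program may have no stable model, and the cause may lie in rules that seem unrelated to a given query. For this reason, goal-directed reasoning relies on syntactic conditions that guarantee consistency. The classical one is \emph{order consistency} \cite{Sato90}: Fages \cite{Fages94} proved that every order consistent normal program has a stable model. For finite programs the condition says that no cycle of the dependency graph has an odd number of negative edges. It cannot be improved, because such a cycle is itself the graph of an inconsistent program.

Fages' theorem is the reason why ground queries to \emph{finitary} normal programs are decidable in spite of function symbols \cite{Bonatti04}. Baselice, Bonatti and Criscuolo \cite{BBC09} carried much of the theory of these programs over to disjunctive rules, but not decidability. Their dependency graph has a third kind of edge, joining atoms that occur in the same head. They showed that Fages' theorem fails if these edges are ignored or read as positive, and that its hypothesis becomes too restrictive if they are read as negative. They also judged the earlier conditions, based on signings \cite{Turner94} and on shifting \cite{Bonatti02}, too narrow, and left a disjunctive version of the theorem as an open problem.

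In this paper we solve that problem for conditions on the dependency graph. Call a graph \emph{safe} if every program whose dependency graph it contains has a stable model. An exact analogue of the odd-cycle criterion would describe the safe graphs. Our main result is that recognizing the finite safe graphs is coNEXP-complete. Disjunction therefore takes the problem from linear time to provable intractability. No family of forbidden subgraphs recognizable in NP characterizes safety, and neither does the existence of an efficiently checkable labelling, such as a signing or a stratification.

The difficulty in the proof is that a graph says very little about a program. It does not fix the Boolean function computed at any atom, and a program may leave any edge unused. A reduction must therefore exclude all the simple ways of being inconsistent. We construct a \emph{ring} of disjunctions that becomes harmless as soon as any part of it is altered. An unaltered ring can be made inconsistent only by decoding one bit from exponentially many of its states, and we arrange the edges so that such a decoder has to solve a NEXP-complete problem.

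We then identify a tractable part of the problem. Stratification and order consistency are preserved under homomorphic preimages, which is why they can be checked on predicate symbols instead of ground atoms. We define order consistency for disjunctive programs, prove that it guarantees a stable model, and prove that it is the weakest sufficient condition with this preservation property. These results hold for countably infinite programs, without finite recursion. On infinite graphs the converse needs a new paradox, shaped like a binary tree, in which no atom depends on another both positively and negatively.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:rings} studies rings, and Section~\ref{sec:complexity} uses them to prove the main theorem. Section~\ref{sec:oc} extends Fages' theorem, and Section~\ref{sec:optimal} shows that the extension is optimal in the above sense. Section~\ref{sec:finitary} returns to finitary programs and compares our results with related work. Section~\ref{sec:concl} concludes.

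\section{Preliminaries}\label{sec:prelim}

A \emph{program} is a countable set of ground rules
\[
A_1\vee\dots\vee A_k\leftarrow L_1,\dots,L_l \qquad (k>0,\ l\ge 0),
\]
where each $L_i$ is an atom $B$ or a negated atom $\naf B$. A program with variables stands for its ground instantiation. For a rule $r$, the sets of head atoms, positive body atoms and negated body atoms are $\head(r)$, $\body^+(r)$ and $\body^-(r)$. The rule is \emph{normal} if $|\head(r)|=1$. We identify sets of atoms with $\{0,1\}$-valuations.

The reduct $P^M$ consists of the rules $\head(r)\leftarrow\body^+(r)$ with $r\in P$ and $\body^-(r)\cap M=\emptyset$. The set $M$ is a \emph{stable model} of $P$ if it is a minimal model of $P^M$. A program is \emph{consistent} if it has a stable model.

A \emph{graph} has countably many vertices, directed \emph{arcs} labelled positive or negative, and undirected \emph{head edges}. Loops are allowed. The \emph{dependency graph} $\DG(P)$ has the atoms of $P$ as vertices. For each rule $r$ and each $A\in\head(r)$, it has a positive arc from $A$ to each atom of $\body^+(r)$, a negative arc from $A$ to each atom of $\body^-(r)$, and a head edge between $A$ and each other atom of $\head(r)$. This is the graph of \cite{BBC09}, without the trivial head edge from an atom to itself.

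We say that $A$ \emph{depends positively} (\emph{negatively}) on $B$ if some directed walk of arcs from $A$ to $B$ has an even (odd) number of negative arcs. The walk may be empty, and it does not use head edges. An \emph{odd-cycle} is a closed walk of arcs with an odd number of negative arcs. A graph is \emph{balanced} if its vertices can be split into two sides so that the negative arcs cross and all other edges do not. A balanced graph has no odd-cycle, even if cycles may use head edges as they do in \cite{BBC09}.

A \emph{homomorphism} is a map between the vertices of two graphs that preserves each of the three kinds of edges.

\begin{definition}[Safety]
A graph $G$ is
\begin{enumerate}
\item \emph{weakly safe} if every program $P$ with $\DG(P)=G$ is consistent;
\item \emph{safe} if every program $P$ with $\DG(P)\subseteq G$ is consistent;
\item \emph{uniformly safe} if every program $P$ with a homomorphism from $\DG(P)$ to $G$ is consistent.
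\end{enumerate}
\end{definition}

Weak safety is the weakest condition on dependency graphs that implies consistency. Safety is the weakest one inherited by subgraphs, and uniform safety is the weakest one inherited by homomorphic preimages. By Fages' theorem, a finite graph without head edges is safe iff it has no odd-cycle.

A model $M$ of $P$ is \emph{supported} if for each $A\in M$ there is a rule $r$ whose body is true in $M$ and such that $\head(r)\cap M=\{A\}$. The next lemma is well known (cf.\ \cite{LL03}).

\begin{lemma}\label{lem:supp}
Stable models are supported. The converse holds for finite programs with no cycle of positive arcs.
\end{lemma}
\begin{proof}
If $M$ is a model and $A\in M$ has no supporting rule, then $M\setminus\{A\}$ is a model of $P^M$. Conversely, let $M$ be supported and $N\subsetneq M$. Choose $A\in M\setminus N$ with no positive arc into $M\setminus N$. Then $N$ violates the reduct of the rule supporting $A$.
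\end{proof}

Call a program \emph{simple} if its non-normal rules are facts $A\vee A'$ with pairwise disjoint heads. The \emph{input} of an atom $A$ under a valuation is $1$ if some normal rule for $A$ has a true body, and $0$ otherwise. Directly from the definition, the supported models of a simple program are the valuations that satisfy the following local condition:
\begin{itemize}
\item[(L)] Every atom has the value of its input, except that when both atoms of a disjunctive fact have input $0$, exactly one of them is true.
\end{itemize}

\begin{example}[\cite{BBC09}]\label{ex:six}
Consider the balanced program
\[
p_1\vee p_2,\quad q_1\vee q_2,\quad p_1\leftarrow\naf q_1,\quad q_1\leftarrow\naf p_2,\quad p_2\leftarrow\naf q_2,\quad q_2\leftarrow\naf p_1 .
\]
In a supported model neither pair can have inputs $(1,1)$, so exactly one atom of each pair is true. Then neither pair has inputs $(0,0)$, and (L) gives $p_1=1-q_1=p_2$, a contradiction. So there is no supported model.
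\end{example}

\section{Rings: a fragile source of inconsistency}\label{sec:rings}

The inconsistency of Example~\ref{ex:six} comes from one cycle with two crossing head edges. In this section we build inconsistent programs in which no simple cycle of arcs contains both ends of a head edge.

\begin{definition}[Ring, ring graph]
Let $n=2m+1$ with $m\ge1$. The \emph{ring} $R_n$ consists of the following rules for $0\le i<n$, with indices taken modulo $n$:
\begin{align*}
&s_i\vee s'_i, && s_i\leftarrow\naf h, && s'_i\leftarrow\naf t_{i-1},\\
&t_i\vee t'_i, && t_i\leftarrow\naf s_i, && t'_i\leftarrow\naf s'_i .
\end{align*}
The atoms $s_i,s'_i,t_i,t'_i$ form \emph{stage} $i$. The atoms $t_i,t'_i$ are the \emph{outputs}. A \emph{ring graph} is obtained from $\DG(R_n)$ by adding finitely many vertices called \emph{gates}, some positive arcs from gates to outputs, and some positive arcs from $h$ to gates and outputs.
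\end{definition}

A ring graph is balanced: put the atoms $s_i,s'_i$ on one side. Its head edges form a matching, and it has no cycle of positive arcs. Every cycle of arcs passes through $h$.

For the rest of this section, fix a ring graph $G$ and an arbitrary program $P$ with $\DG(P)\subseteq G$. The two ends of a head edge have no common successor, so the non-normal rules of $P$ have empty bodies and $P$ is simple. The rules for the gates and for $h$ determine the input of $h$ as a \emph{monotone} function $F$ of the outputs. For $b\in\{0,1\}$, a \emph{$b$-solution} is a valuation of the stages that satisfies (L) at their $4n$ atoms when $h$ is given the value $b$. By Lemma~\ref{lem:supp},
\begin{equation}\label{eq:fix}
P \text{ is consistent iff } F(X)=b \text{ for some $b$ and some $b$-solution } X .
\end{equation}

Each atom of a stage has one outgoing arc in $G$. Its input is therefore the constant $0$, the constant $1$, or the literal displayed in $R_n$. A stage is \emph{intact} if both its disjunctive facts are in $P$ and none of its four inputs is a constant.

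\begin{lemma}[Fragility]\label{lem:fragile}
If some stage is not intact, then $P$ is consistent.
\end{lemma}
\begin{proof}
We use three values $0<*<1$, with $\neg0=1$, $\neg{*}=*$ and $\neg1=0$, and we give $h$ the value $*$. Let $z$ be a value for $t_{i-1}$. A \emph{run} of stage $i$ on $z$ evaluates first the pair $s_i,s'_i$ and then the pair $t_i,t'_i$, as follows. Both atoms receive their inputs. Then, if their disjunctive fact is in $P$, one atom whose input is at least that of its partner is raised to $1$. Write $z\Rightarrow_i z'$ if some run on $z$ gives $t_i$ the value $z'$. Every $z$ has at least one such $z'$.

It suffices to find values $z_i$ with $z_{i-1}\Rightarrow_i z_i$ for all $i$ modulo $n$. Indeed, take the corresponding runs. For $b\in\{0,1\}$, replace $*$ by $b$ on $h$ and the outputs, and by $1-b$ on the atoms $s_i,s'_i$. Call the result $X_b$. This replacement commutes with the evaluation of inputs and preserves $\le$ within each pair, so $X_b$ is a $b$-solution. On the outputs we have $X_0\le X_1$. By monotonicity, $F(X_0)=0$ or $F(X_1)=1$, and $P$ is consistent by \eqref{eq:fix}.

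We now examine a single stage, and drop its index. An intact stage has the following runs:
\[
\begin{array}{c|cccc}
z & 0 & 1 & * & *\\ \hline
(s,s') & (*,1) & (1,0) & (*,1) & (1,*)\\
(t,t') & (1,0) & (0,1) & (1,0) & (0,1)
\end{array}
\]
So it negates $0$ and $1$, and it can turn $*$ into either of them. Call a stage \emph{absorbing} if there is a $z'$ with $z\Rightarrow z'$ for all $z$. Call it \emph{transparent} if $*\Rightarrow *$ and $c\Rightarrow *$ for some $c\in\{0,1\}$.

\emph{Claim}: A stage that is not intact is absorbing or transparent.

An atom whose input is $0$ or $1$ can always keep that value. Hence the stage is absorbing if the input of $s$ or of $t$ is a constant. It is also absorbing if the input of $s'$ is a constant, because then $z$ plays no role. So let the inputs of $s,s',t$ be $*,\neg z,\neg s$.

Suppose that $s\vee s'$ is not in $P$. Then $s'=\neg z$ and the input of $t$ is $*$. If the input of $t'$ is a constant, the stage is absorbing. Otherwise the input of $t'$ is $z$. Then $t$ can keep the value $*$ for $z\in\{*,1\}$, and the stage is transparent.

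Suppose that $s\vee s'$ is in $P$. For $z\in\{0,*\}$ we can choose $(s,s')=(*,1)$. If $t\vee t'$ is not in $P$, or the input of $t'$ is the constant $1$, then $t$ keeps the value $*$ and the stage is transparent. As the stage is not intact, the only case left is that $t\vee t'$ is in $P$ and the input of $t'$ is the constant $0$. Then $t$ can always be raised to $1$, and the stage is absorbing. This proves the claim.

If some stage is absorbing, start from its value $z'$ and go around the ring with arbitrary runs; the absorbing stage closes the cycle. Otherwise, put $z_i=*$ for every stage $i$ that is not intact. Consider two such stages that follow each other around the ring (they may coincide). If no stage lies between them, use $*\Rightarrow *$. If some intact stages lie between them, the first of these can produce either $0$ or $1$, and the others negate. So the last can produce the value $c$ that the following transparent stage turns into $*$.
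\end{proof}

Next we describe the solutions of an intact ring. Let $y=y_0\cdots y_m$ and $w=w_1\cdots w_m$ be binary words. We write $(y,w)$ for the valuation of the outputs in which
\[
t_{2i}=y_i,\qquad t'_{2j-1}=w_j,\qquad\text{and}\qquad t'_k=1-t_k \text{ for all } k .
\]
For $v\in\{0,1\}$, call $(y,w)$ \emph{$v$-admissible} if $y_0$ and $y_m$ are not both $v$, and $w_j=v$ whenever $v\in\{y_{j-1},y_j\}$.

\begin{proposition}\label{prop:ring}
$P$ is inconsistent iff all stages are intact and $F(y,w)=v$ for each $v\in\{0,1\}$ and each $v$-admissible $(y,w)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:fragile} we may assume that all stages are intact. Let $b=1-v$. The inputs of $(s_i,s'_i)$ are $(v,1-t_{i-1})$.

If $t_{i-1}=v$, then (L) forces $(t_i,t'_i)=(b,v)$. If $t_{i-1}=b$, then the possible values of $(t_i,t'_i)$ are exactly $(1,0)$ and $(0,1)$. The choice is made by $s_i\vee s'_i$ when $v=0$, and by $t_i\vee t'_i$ when $v=1$.

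So the outputs of the $b$-solutions are exactly those with $t'_i=1-t_i$ for all $i$ and no two cyclically consecutive $t_i$ equal to $v$. These are the $v$-admissible valuations. Now apply \eqref{eq:fix}.
\end{proof}

\begin{example}
Add to $R_3$ the three rules $h\leftarrow t'_i,t'_{i+1}$. If $h$ is false, then at least two of the atoms $t'_i$ are true, and $h$ is derived. If $h$ is true, then at most one of them is true, and $h$ has no support. So the program is inconsistent.
\end{example}

\section{The complexity of recognizing safe graphs}\label{sec:complexity}

\begin{theorem}[Main theorem]\label{thm:main}
Deciding whether a finite graph is safe is coNEXP-complete, and so is deciding whether it is weakly safe. Both problems remain hard for balanced graphs whose head edges form a matching, which have no cycle of positive arcs, and in which one vertex meets every cycle of arcs.
\end{theorem}

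We reduce from the following problem. An \emph{instance} is a CNF formula $\psi$ with nonempty clauses over the variables $u_1,\dots,u_p,e_1,\dots,e_q$ ($q\ge1$), together with sets $Z_1,\dots,Z_q\subseteq\{u_1,\dots,u_p\}$. A tuple of functions $f_k:\{0,1\}^{Z_k}\to\{0,1\}$ is \emph{winning} if no satisfying assignment $\alpha$ of $\psi$ has $\alpha(e_k)=f_k(\alpha|_{Z_k})$ for all $k$.

The existence of a winning tuple is NEXP-hard. Indeed, it is NEXP-complete to decide whether a dependency quantified Boolean formula $\forall \vec u\,\exists e_1(Z_1)\cdots\exists e_q(Z_q)\,\phi$ is true, that is, whether some functions $f_k$ of the variables $Z_k$, substituted for the $e_k$, make $\phi$ valid \cite{PRA01}. Take for $\psi$ the usual definitional CNF of $\neg\phi$, and add its auxiliary variables to $\vec u$ but to no $Z_k$.

We call $0,\dots,m$ \emph{positions}. For $1\le j\le m$, \emph{step} $j$ lies between positions $j-1$ and $j$. It is a \emph{break} of a word $y$ if $y_{j-1}\ne y_j$. In a $v$-admissible valuation, $w_j=v$ at every break. We will let $h$ see all of $y$, but see $w$ only through gates that read two steps each. So when $y_0\neq y_m$, some gate has to locate a break from a partial view of $y$.

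\paragraph{The layout.}
Given an instance, form one block of consecutive positions for each variable and for each clause.
\begin{itemize}
\item The block of a variable $x$ has three positions. The middle one is called $\pi(x)$.
\item The block of a clause has one more position than the clause has literals. The steps inside it are labelled, one each, with these literals.
\end{itemize}
In every block, the first position is \emph{marked} $0$ and the last is \emph{marked} $1$. Concatenate the blocks, and let them occupy the positions $\ell,\dots,\rho$, where $\ell$ is fixed below. The steps $\ell+1,\dots,\rho$, including those between blocks, are the \emph{core steps}.

A \emph{test} is a triple $(j,i,c)$, where $j$ is a core step and either
\begin{itemize}
\item position $i$ is marked $c$, or
\item $i=\pi(x)$ and step $j$ is labelled with the literal that is true when $x=c$.
\end{itemize}
Its intended meaning is ``if $j$ is a break, then $y_i=c$''. Let $\ell$ be the number of tests with $c=1$, and choose $m$ so that $m-\rho$ is the number of tests with $c=0$. Assign bijectively to the tests with $c=1$ the steps $1,\dots,\ell$, and to those with $c=0$ the steps $\rho+1,\dots,m$. The step assigned to a test is its \emph{private step}.

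\paragraph{The graph.}
Let $G$ be the following ring graph over $R_{2m+1}$. Each gate has two steps and a set of positions, its \emph{view}. It has arcs to $t'_{2j-1}$ for its two steps $j$, and to $t_{2i}$ and $t'_{2i}$ for each $i$ in its view.
\begin{itemize}
\item For each test $(j,i,c)$ there is a gate with view $\{0,i\}$. Its steps are $j$ and the private step of the test.
\item For each $e_k$ there is a gate with view $\{0\}\cup\pi(Z_k)$. Its steps are $\pi(e_k)$ and $\pi(e_k)+1$.
\end{itemize}
The vertex $h$ has arcs to all gates, and to $t_{2i}$ and $t'_{2i}$ for all positions $i$. Clearly $G$ can be built in polynomial time.

\begin{lemma}\label{lem:complete}
If there is a winning tuple, then some program $P$ with $\DG(P)=G$ is inconsistent.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_q$ be winning. On a word $y$ with $y_0=0$, let each gate \emph{select} one of its two steps. The gate of a test $(j,i,c)$ selects its private step if $y_i=c$, and $j$ otherwise. The gate of $e_k$ selects step $\pi(e_k)+f_k(\alpha|_{Z_k})$, where $\alpha(x)=y_{\pi(x)}$. On a word with $y_0=1$, each gate selects what it selects on the complemented word. The selection of a gate depends only on the restriction of $y$ to its view.

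\emph{Claim}: If $y_0\ne y_m$, then some gate selects a break.

Complementation preserves breaks, so assume $y_0=0$ and $y_m=1$. Suppose first that no core step is a break. Then $y$ has a constant value $c$ on $\ell,\dots,\rho$. If $c=1$, one of the steps $1,\dots,\ell$ is a break. If $c=0$, one of the steps $\rho+1,\dots,m$ is a break. In both cases this break is the private step of a test $(j,i,c)$. Since $y_i=c$, the gate of that test selects it.

Now suppose that some core step is a break, and that no gate selects a break. Then $y_i=c$ for every test $(j,i,c)$ such that $j$ is a break. In particular, $y$ agrees with all the marks. Each clause block therefore contains a break, and the literal labelling it is true under $\alpha$. So $\alpha$ satisfies $\psi$. The block of $e_k$ reads $0,\alpha(e_k),1$, and its only non-break is step $\pi(e_k)+\alpha(e_k)$. Hence $\alpha(e_k)=f_k(\alpha|_{Z_k})$ for all $k$. This contradicts the choice of the tuple, and proves the claim.

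For a valuation $a$ of some positions, let $[a]$ be the conjunction of the atoms $t_{2i}$ with $a_i=1$ and the atoms $t'_{2i}$ with $a_i=0$. Let $P$ consist of $R_{2m+1}$ and the following rules:
\begin{itemize}
\item $g\leftarrow t'_{2j-1},[a]$ for each gate $g$ and each valuation $a$ of its view, where $j$ is the step selected on $a$;
\item $h\leftarrow g,[y]$ for each $y$ with $y_0\ne y_m$, where $g$ is one gate that selects a break of $y$;
\item $h\leftarrow[y]$ for each $y$ with $y_0=y_m=0$;
\item for $h$ and for each gate, the rule whose body consists of all its successors in $G$.
\end{itemize}
The last rules ensure that $\DG(P)=G$. Their bodies contain both $t_0$ and $t'_0$, so they are false under every valuation $(y,w)$.

Let $(y,w)$ be $v$-admissible. If $y_0=y_m$, then $F(y,w)=1-y_0=v$. Otherwise $F(y,w)=w_j=v$ for a break $j$. By Proposition~\ref{prop:ring}, $P$ is inconsistent.
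\end{proof}

\begin{lemma}\label{lem:sound}
If some program $P$ with $\DG(P)\subseteq G$ is inconsistent, then there is a winning tuple.
\end{lemma}
\begin{proof}
We only use words $y$ with $y_0=0$ and $y_m=1$. For such a word and $v\in\{0,1\}$, define $w^v$ by $w^v_j=v$ if $j$ is a break, and $w^v_j=y_j$ otherwise. Then $(y,w^v)$ is $v$-admissible, so $F(y,w^v)=v$ by Proposition~\ref{prop:ring}.

Say that a gate \emph{transmits} on $y$ if its values under $(y,w^0)$ and $(y,w^1)$ differ. As $h$ reads only $y$ and the gates, \emph{some gate transmits on every $y$}. A gate can transmit only if one of its steps is a break.

Let $g$ be a gate with steps $j<j'$. Its \emph{data} on $y$ are the pair $(w^v_j,w^v_{j'})$. Once a valuation $a$ of its view is fixed, the rules for $g$ compute a monotone function $\gamma$ of the data. Call $\gamma(0,1)$ the \emph{bias} of $g$ at $a$. By monotonicity, on a word that agrees with $a$,
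\begin{equation}\label{eq:bias}
\begin{array}{l}
\text{if the data are $(v,1)$, then $g$ transmits only if its bias is $0$;}\\
\text{if the data are $(0,v)$, then $g$ transmits only if its bias is $1$.}
\end{array}
\end{equation}

\emph{Claim}: The gate of a test $(j,i,c)$ has bias $1-c$ at $(y_0,y_i)=(0,c)$.

Take the word whose only break is the private step of the test. No other gate reads that step, so this gate transmits. If $c=1$, the break precedes the core; then $y_i=1$ and the data are $(v,1)$. If $c=0$, the break follows the core; then $y_i=0$ and the data are $(0,v)$. The claim follows from \eqref{eq:bias}.

For $a\in\{0,1\}^{Z_k}$, let $f_k(a)$ be the bias of the gate of $e_k$ when $y_0=0$ and the positions $\pi(Z_k)$ carry $a$. Suppose that this tuple is not winning, and let $\alpha$ satisfy $\psi$ with $\alpha(e_k)=f_k(\alpha|_{Z_k})$ for all $k$. Define a word $y$ as follows. It is $0$ on $0,\dots,\ell$ and $1$ on $\rho,\dots,m$. It agrees with all the marks, and $y_{\pi(x)}=\alpha(x)$ for each variable $x$. In each clause block it has exactly one break, at a literal that is true under $\alpha$. Then no private step is a break, and $y_i=c$ for every test $(j,i,c)$ such that $j$ is a break.

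Consider the gate of a test $(j,i,c)$. If $j$ is not a break, it does not transmit. If $j$ is a break, its bias is $1-c$ by the claim. Its data are $(0,v)$ when $c=1$, and $(v,1)$ when $c=0$. By \eqref{eq:bias}, it does not transmit.

Consider the gate of $e_k$. Its bias is $\alpha(e_k)$. Its data are $(v,1)$ when $\alpha(e_k)=1$, and $(0,v)$ when $\alpha(e_k)=0$. By \eqref{eq:bias}, it does not transmit either. So no gate transmits on $y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $8^N$ rules over $N$ atoms. In exponential time one can guess a set $P$ of such rules, compare $\DG(P)$ with the given graph, and check by enumeration that $P$ has no stable model. So both problems are in coNEXP.

If an instance has a winning tuple, then the ring graph $G$ is neither safe nor weakly safe, by Lemma~\ref{lem:complete}. If it has none, then $G$ is both, by Lemma~\ref{lem:sound}. Ring graphs have the properties listed in the theorem.
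\end{proof}

Every ring graph is the dependency graph of a program with one rule per edge. So the problems are equally hard when the input is a ground program and the question is about its graph.

\begin{corollary}\label{cor:nogo}
The class of finite safe graphs is neither in NP nor in coNP, and the same holds for weak safety. In particular, there is no class $\mathcal F$ of finite graphs in NP such that a finite graph is safe iff it has no subgraph in $\mathcal F$.
\end{corollary}
\begin{proof}
Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$, hence $\mathrm{NEXP}=\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both contradict the nondeterministic time hierarchy theorem. A class $\mathcal F$ as above would put safety in coNP.
\end{proof}

Without head edges, a finite unsafe graph always carries an inconsistent program with at most one rule per vertex. This too fails badly.

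\begin{corollary}\label{cor:size}
For each $p\ge1$ there is an unsafe graph $G$ with $O(p^2)$ vertices such that every inconsistent program $P$ with $\DG(P)\subseteq G$ has at least $2^{p-1}$ rules.
\end{corollary}
\begin{proof}
Let $\psi$ be a CNF of size $O(p)$ that expresses $e_1\ne u_1\oplus\dots\oplus u_p$ with auxiliary variables for the partial sums, and let $Z_1=\{u_1,\dots,u_p\}$. The only winning function is parity. The winning function found in the proof of Lemma~\ref{lem:sound} has a DNF with at most one term for each rule of the gate of $e_1$. Every DNF for parity has at least $2^{p-1}$ terms.
\end{proof}

\section{Order consistent disjunctive programs}\label{sec:oc}

By Corollary~\ref{cor:nogo}, an efficient criterion must give up some safe graphs. The reduction exploits the fact that a gate carries only one bit. This limit disappears when a vertex may stand for many atoms, as a predicate symbol does, so we turn to uniform safety.

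\begin{definition}[Order consistency]\label{def:oc}
A graph is \emph{order consistent} if there is a map $\lambda$ from its vertices to ordinals such that:
\begin{enumerate}
\item[(O1)] if $A$ depends both positively and negatively on $B$, then $\lambda(B)<\lambda(A)$;
\item[(O2)] if $A$ depends negatively on both ends of a head edge $\{B,C\}$, then $\min(\lambda(B),\lambda(C))<\lambda(A)$.
\end{enumerate}
A program is order consistent if its dependency graph is.
\end{definition}

For normal programs (O2) is vacuous, and this is the usual notion. The definition restricts neither the size of heads nor recursion through disjunctive rules as such.

The next proof follows the plan of Lifschitz and Turner \cite{LT94}, who decompose an order consistent normal program into signed layers. Within a layer it adapts Turner's consistency result for signed programs \cite{Turner94}. Our layers are not splitting sets, however: a head may meet several layers, and both sides of one layer.

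\begin{theorem}[Fages' theorem for disjunctive programs]\label{thm:fages}
Every order consistent program has a stable model.
\end{theorem}
\begin{proof}
Let $\lambda$ witness that $P$ is order consistent. We partition the atoms into layers $U_\alpha$ by transfinite recursion. Put $D_\alpha=\bigcup_{\beta<\alpha}U_\beta$. While some atom lies outside $D_\alpha$, choose such an atom $A$ with $\lambda(A)$ least. Let $T_\alpha$ and $S_\alpha$ be the sets of atoms outside $D_\alpha$ on which $A$ depends positively and negatively, respectively. Put $U_\alpha=S_\alpha\cup T_\alpha$; note that $A\in T_\alpha$. We call $S_\alpha$ and $T_\alpha$ the \emph{sides} of the layer. By construction and by the choice of $A$:
\begin{enumerate}
\item[(i)] every arc that starts in $U_\alpha$ ends in $U_\alpha\cup D_\alpha$;
\item[(ii)] the sides are disjoint, by (O1), so an arc inside $U_\alpha$ changes side iff it is negative;
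\item[(iii)] no head has two atoms in $S_\alpha$, by (O2).
\end{enumerate}

Let $P_\alpha$ be the set of rules $r$ such that $U_\alpha$ is the last layer that meets $\head(r)$. Every rule belongs to some $P_\alpha$. By (i), the atoms of $P_\alpha$ lie in $U_\alpha\cup D_\alpha$. For a side $W$ of $U_\alpha$ and a set $X$ of atoms, let $P_\alpha[W,X]$ be the positive program of all rules
\[
\head(r)\cap W\leftarrow\body^+(r)\cap W
\]
such that $r\in P_\alpha$, $\head(r)$ meets $W$, $\body^+(r)\setminus W\subseteq X$, and $X$ is disjoint from both $\head(r)\setminus W$ and $\body^-(r)$.

If $\head(r)$ meets $W$, then (i) and (ii) give $\body^+(r)\setminus W\subseteq D_\alpha$ and $\body^-(r)\cap W=\emptyset$. So $P_\alpha[W,X]$ depends only on the parts of $X$ in $D_\alpha$ and in the other side, and it shrinks when the latter part grows.

We define a set $M$ layer by layer so that, for all $\alpha$ and both sides $W$ of $U_\alpha$,
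\begin{equation}\label{eq:layer}
M\cap W \text{ is a minimal model of } P_\alpha[W,M].
\end{equation}
Suppose that $K=M\cap D_\alpha$ has been defined. For $J\subseteq T_\alpha$, the program $P_\alpha[S_\alpha,K\cup J]$ is normal by (iii). Let $\Gamma(J)$ be its least model, and put $\Pi(J)=P_\alpha[T_\alpha,K\cup\Gamma(J)]$. When $J$ grows, $\Gamma(J)$ shrinks, so $\Pi(J)$ grows.

Consider the family of all $J\subseteq T_\alpha$ that are models of $\Pi(J)$. It contains $T_\alpha$. Let $J$ be the intersection of a nonempty chain in the family. Every member of the chain is a model of $\Pi(J)$. As heads are finite, $J$ is one too. By Zorn's lemma, the family has a minimal member $J$. A model $J'\subsetneq J$ of $\Pi(J)$ would be a model of $\Pi(J')\subseteq\Pi(J)$, so $J$ is a minimal model of $\Pi(J)$. Setting $M\cap U_\alpha=\Gamma(J)\cup J$ gives \eqref{eq:layer}.

First we show that $M$ is a model of $P$, and hence of $P^M$. Let $r\in P_\alpha$ have a true body, and let $W$ be a side of $U_\alpha$ that meets its head. Either $\head(r)\setminus W$ meets $M$, or $r$ contributes a rule to $P_\alpha[W,M]$. In the second case $\head(r)\cap W$ meets $M$, by \eqref{eq:layer}.

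Now suppose that $N\subsetneq M$ is a model of $P^M$. Let $U_\alpha$ be the first layer on which $N$ and $M$ differ, and let $W$ be a side on which they differ. Let $r$ contribute a rule to $P_\alpha[W,M]$, with $\body^+(r)\cap W\subseteq N$. Then $r$ survives in $P^M$, and $\body^+(r)\setminus W\subseteq M\cap D_\alpha\subseteq N$. So $\head(r)$ meets $N$. It does so inside $W$, because $\head(r)\setminus W$ is disjoint from $M$. Hence $N\cap W$ is a model of $P_\alpha[W,M]$, which contradicts \eqref{eq:layer}.
\end{proof}

\section{Optimality of order consistency}\label{sec:optimal}

To prove a converse we need to know what a failure of order consistency looks like, and how to transfer an inconsistent program to a given graph.

\begin{lemma}\label{lem:core}
If $G$ is not order consistent, then there is a nonempty set $X$ of vertices such that each $A\in X$
\begin{enumerate}
\item[(a)] depends both positively and negatively on some member of $X$, or
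\item[(b)] depends negatively on both ends of some head edge contained in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the set $X$ of all vertices. At each ordinal stage $\alpha$, remove the vertices that satisfy neither (a) nor (b) for the current $X$, and give them level $\alpha$. If every vertex is eventually removed, these levels satisfy (O1) and (O2). Otherwise the process stops at a set as required.
\end{proof}

\begin{lemma}\label{lem:unfold}
Let $Q$ be a simple program with no supported model. Let $\varphi$ map the atoms of $Q$ to vertices of $G$ and preserve head edges. Suppose that for each positive (negative) arc $A\to B$ of $\DG(Q)$ there is a nonempty walk from $\varphi(A)$ to $\varphi(B)$ with an even (odd) number of negative arcs. Then some inconsistent program $P$ has a homomorphism from $\DG(P)$ to $G$. If $Q$ is finite, so is $P$.
\end{lemma}
\begin{proof}
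For each arc $A\to B$, choose such a walk $V_0,\dots,V_k$. Introduce new atoms $C_1,\dots,C_{k-1}$, put $C_k=B$, and map $C_i$ to $V_i$. Let $L_i$ be $C_i$ or $\naf C_i$, according to the sign of the $i$th arc of the walk. Add the rules $C_i\leftarrow L_{i+1}$ for $1\le i<k$. In the rules for $A$, replace the literal that produced the arc by $L_1$.

The extended map is a homomorphism. In a supported model of the new program, each $L_1$ has the value of the literal it replaced. Such a model would therefore restrict to a supported model of $Q$. By Lemma~\ref{lem:supp}, the new program is inconsistent.
\end{proof}

Alternative (b) can be repeated forever without (a) ever holding. The typical case is the infinite binary tree with a negative arc from each node to its children and a head edge between siblings. We show that this tree carries a paradox. The idea is to represent a bit by two complementary atoms, so that it can be negated without changing the parity of any walk, and then to argue as in Yablo's paradox \cite{Yablo93}. The main task is to force the two atoms to be complementary whatever happens below them.

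\begin{lemma}\label{lem:tree}
Suppose that $G$ has vertices $A_\sigma$, indexed by the finite binary words and not necessarily distinct, such that each $A_\sigma$ depends negatively on $A_{\sigma0}$ and $A_{\sigma1}$, and each $\{A_{\sigma0},A_{\sigma1}\}$ is a head edge. Then $G$ is not uniformly safe.
\end{lemma}
\begin{proof}
Let $E(\tau)$ be the set of words of even length with prefix $\tau$. For every word $\sigma$ of even length, $Q$ has three groups of rules. First, for $i\in\{0,1\}$:
\begin{align*}
&p_{\sigma i0}\vee p_{\sigma i1}, && p_{\sigma i0}\leftarrow x_\tau \quad(\tau\in E(\sigma i00)),\\
&p_{\sigma i1}\leftarrow\naf q_{\sigma i}, && q_{\sigma i}\leftarrow\naf x'_\tau \quad(\tau\in E(\sigma i10)).
\end{align*}
Second, for $ij\in\{00,01,10\}$:
\[
a^{ij}_\sigma\vee b^{ij}_\sigma,\qquad a^{ij}_\sigma\leftarrow\naf p_{\sigma0i},\qquad b^{ij}_\sigma\leftarrow\naf p_{\sigma1j}.
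\]
Third:
\begin{align*}
x_\sigma&\leftarrow\naf b^{00}_\sigma,\naf a^{10}_\sigma, & x'_\sigma&\leftarrow\naf b^{00}_\sigma,\naf b^{10}_\sigma,\\
x_\sigma&\leftarrow\naf a^{00}_\sigma,\naf b^{01}_\sigma, & x'_\sigma&\leftarrow\naf a^{00}_\sigma,\naf a^{01}_\sigma,\\
x_\sigma&\leftarrow\naf a^{10}_\sigma,\naf b^{01}_\sigma.
\end{align*}
Map $x_\sigma$ and $x'_\sigma$ to $A_\sigma$, $a^{ij}_\sigma$ to $A_{\sigma0}$, $b^{ij}_\sigma$ to $A_{\sigma1}$, $p_\tau$ to $A_\tau$, and $q_{\sigma i}$ to $A_{\sigma i10}$. Head edges go to pairs of siblings. Every arc goes from a word to a proper extension of it, and the difference in length is odd iff the arc is negative. By Lemma~\ref{lem:unfold}, it suffices to show that $Q$ has no supported model. Suppose that it has one.

Fix $\sigma$ and omit it from $a$, $b$, $x$ and $x'$. Say that \emph{row} $i$ is active if $p_{\sigma0i}$ is false, and that \emph{column} $j$ is active if $p_{\sigma1j}$ is false. At most one row and at most one column are active. By (L), $a^{ij}$ and $b^{ij}$ are both true iff row $i$ and column $j$ are both active. There are three cases.
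\begin{itemize}
\item Only $a^{00}$ of $a^{00},b^{00}$ is true. Then column $0$ is inactive, so exactly one of $a^{10},b^{10}$ is true. We get $x=\neg a^{10}$ and $x'=\neg b^{10}$.
\item Only $b^{00}$ is true. Then row $0$ is inactive, so exactly one of $a^{01},b^{01}$ is true. We get $x=\neg b^{01}$ and $x'=\neg a^{01}$.
\item Both are true, that is, row $0$ and column $0$ are active. Then $a^{10}$ and $b^{01}$ are false, so $x$ is true and $x'$ is false.
\end{itemize}
In all cases $x'=\neg x$. Moreover, if row $1$ and column $1$ are active, then $a^{10}$ and $b^{01}$ are true, so $x$ is false.

Call a word $\tau$ of even length \emph{true} if $x_\tau$ is true. Since $x'_\tau=\neg x_\tau$ for all $\tau$, the atom $p_{\sigma i0}$ has input $1$ iff $E(\sigma i00)$ contains a true word, and $p_{\sigma i1}$ has input $1$ iff $E(\sigma i10)$ contains none. This has two consequences.
\begin{enumerate}
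\item If no proper extension of $\sigma$ is true, then row $0$ and column $0$ are active, so $\sigma$ is true.
\item If each of the four sets $E(\sigma ik0)$, $i,k\in\{0,1\}$, contains a true word, then row $1$ and column $1$ are active, so $\sigma$ is not true.
\end{enumerate}
By the first, some word $\sigma$ is true. By the second, some set $E(\sigma ik0)$ contains no true word. Take $\tau$ in this set. No proper extension of $\tau$ is true, so $\tau$ is true, a contradiction.
\end{proof}

\begin{theorem}[Optimality]\label{thm:optimal}
A graph is uniformly safe iff it is order consistent.
\end{theorem}
\begin{proof}
Let $\lambda$ witness that $G$ is order consistent, and let $\varphi$ be a homomorphism from $\DG(P)$ to $G$. Then $\lambda\circ\varphi$ witnesses that $P$ is order consistent, and Theorem~\ref{thm:fages} applies.

Now let $G$ not be order consistent. Suppose first that there is an infinite sequence $A_0,A_1,\dots$, possibly with repetitions, in which each vertex depends both positively and negatively on the next. Consider Yablo's program
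\[
p_i\leftarrow\naf q_i,\qquad q_i\leftarrow p_j\qquad(0\le i<j).
\]
In a supported model, $p_i$ would be true iff no later $p_j$ is true, which is impossible. Map $p_i$ to $A_{3i}$ and $q_i$ to $A_{3i+1}$. Nonempty walks of the required parities exist: for a positive arc, concatenate two odd walks and then even ones. By Lemma~\ref{lem:unfold}, $G$ is not uniformly safe.

Suppose that there is no such sequence, and take $X$ from Lemma~\ref{lem:core}. Then (a) fails for some $A\in X$. It also fails for every member of $X$ on which $A$ depends, since otherwise it would hold for $A$. Starting from $A$ and applying (b) repeatedly, we obtain vertices $A_\sigma$ as in Lemma~\ref{lem:tree}.
\end{proof}

When recursion is finite, the condition reduces to two forbidden patterns. A \emph{twist} is a pair of head edges such that each end of either edge depends negatively on both ends of the other.

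\begin{proposition}\label{prop:twist}
Suppose that each vertex of $G$ depends on finitely many vertices. Then $G$ is order consistent iff it has no odd-cycle and no twist. If it is not, then the graph of some finite inconsistent program maps homomorphically to $G$.
\end{proposition}
\begin{proof}
An odd-cycle violates (O1). A twist violates (O2) at an end of least level.

Conversely, suppose that $G$ has no odd-cycle and is not order consistent. Take $X$ from Lemma~\ref{lem:core}, and choose $A\in X$ that depends on as few vertices as possible. Every member of $X$ on which $A$ depends then depends on the same vertices as $A$, so it lies in the strongly connected component of $A$ (with respect to arcs). As there is no odd-cycle, this component has two sides, and a walk inside it is odd iff it changes side. So (a) fails for these members of $X$. By (b), $A$ depends negatively on both ends of a head edge $\{B,B'\}\subseteq X$, and $B$ on both ends of a head edge $\{C,C'\}\subseteq X$. These edges lie on opposite sides of the component, so they form a twist.

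For the last statement, apply Lemma~\ref{lem:unfold} to $p\leftarrow\naf p$ in the case of an odd-cycle, and to Example~\ref{ex:six} in the case of a twist.
\end{proof}

For finite graphs this gives a linear-time test. Compute the strongly connected components of the arcs, split each into two sides according to the signs, and check that no component contains a head edge within each of its sides.

\section{Finitary programs and related approaches}\label{sec:finitary}

In this section programs are finite sets of rules with variables and function symbols. Following \cite{BBC09}, such a program is \emph{finitely recursive} if each ground atom reaches only finitely many atoms along arcs and head edges. It is \emph{finitary} if, in addition, only finitely many atoms lie on cycles with an odd number of negative arcs, where cycles may use head edges. For normal finitary programs, ground queries are decidable when a finite set containing these atoms is given \cite{Bonatti04,BBC09}. That statement does not carry over to disjunctive programs.

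\begin{proposition}\label{prop:undec}
Consistency, and ground credulous and skeptical queries, are undecidable for finitely recursive programs with a balanced dependency graph.
\end{proposition}
\begin{proof}
Given a deterministic Turing machine, represent its configurations by terms made of a state and two lists. For each pattern $c$ of halting configurations take the fact $\mathit{run}(N,c)$. For each transition from a pattern $c$ to a pattern $c'$ take the rule $\mathit{run}(s(N),c)\leftarrow\mathit{run}(N,c')$; all the variables of $c'$ occur in $c$. Add the rules of Example~\ref{ex:six}, with an argument $N$ in every atom. Finally, replace the first of them by $p_1(N)\vee p_2(N)\leftarrow\mathit{run}(N,c_0)$, where $c_0$ is the initial configuration.

This program is finitely recursive and balanced. If the machine halts, then some atom $\mathit{run}(t,c_0)$ holds in every model, and there is no supported model by Example~\ref{ex:six}. Otherwise, the least model of the rules for $\mathit{run}$, together with all atoms $q_1(t)$ and $q_2(t)$, is stable. Consistency reduces to a credulous query for a new fact, and inconsistency to a skeptical query for a new atom with no rule.
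\end{proof}

Decidability is restored by counting twists as well. Call a ground atom \emph{critical} if it lies on an odd-cycle or is an end of an edge in a twist.

\begin{theorem}\label{thm:dec}
Given a finitely recursive program $P$, a finite set $C$ containing all its critical atoms, and a ground formula $\phi$, it is decidable whether $\phi$ holds in some stable model of $P$, and whether it holds in all of them.
\end{theorem}
\begin{proof}
We argue as in the normal case \cite{BBC09}. Let $U$ be the set of atoms reachable from $C$ and from the atoms of $\phi$ along arcs and head edges. Let $B$ be the set of ground rules whose heads lie in $U$. Both sets are finite, and they can be computed by repeatedly matching atoms against heads.

By the splitting theorem \cite{LT94}, the stable models of $P$ are the sets $I\cup J$ such that $I$ is a stable model of $B$ and $J$ is a stable model of $P_I$. Here $P_I$ is obtained from the ground rules outside $B$ by evaluating in $I$ their literals over $U$. The graph of $P_I$ is a subgraph of $\DG(P)$ that avoids $C$, so it has no odd-cycle and no twist. By Proposition~\ref{prop:twist} and Theorem~\ref{thm:fages}, $P_I$ is consistent. Hence the stable models of the finite program $B$ are exactly the restrictions to $U$ of those of $P$, and both questions can be answered on $B$.
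\end{proof}

Theorem~\ref{thm:fages} contains three earlier consistency results. One is Fages' theorem. Another is the consistency of locally stratified disjunctive programs (see \cite{Prz91}), where the strata serve as $\lambda$. The third is Turner's theorem on balanced programs with no disjunction on one side \cite{Turner94}: take $\lambda=1$ on that side and $\lambda=0$ on the other. Conditions based on shifting \cite{Bonatti02} inspect individual rules and not only the graph, so our optimality results do not cover them.

Papadimitriou and Yannakakis \cite{PY97} proved that, for normal function-free programs, the absence of odd-cycles between predicates is exactly what guarantees a total model for all choices of arguments and databases. Theorem~\ref{thm:optimal} is a result of the same kind, at the level of graphs, for disjunctive and infinite programs. Alviano, Faber and Woltran \cite{AFW14} fix a propositional program and ask whether it remains consistent under every addition of facts. That problem is $\Pi^p_2$-complete for normal programs and $\Pi^p_3$-complete for disjunctive ones, so there disjunction costs one level of the polynomial hierarchy.

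The closest result to Theorem~\ref{thm:main} that we know concerns Boolean networks. Bridoux, Durbec, Perrot and Richard \cite{BDPR22} proved that it is NEXP-complete to decide whether a signed digraph is the interaction graph of a network without fixed points; see \cite{BGKR26} for further problems of this type. Their hardness depends on the requirement that every arc really influences its local function. If arcs may be idle, their question amounts to the existence of a negative cycle. Dependency graphs are syntactic, and safety allows any edge to be left out, so our hardness has to come from the head edges. Lemma~\ref{lem:fragile} is what forces a program to use them.

\section{Conclusions}\label{sec:concl}

For finite graphs without head edges, safety and uniform safety coincide, and both amount to the absence of odd-cycles. Disjunction separates them. Safety becomes coNEXP-complete (Theorem~\ref{thm:main}), so no efficiently checkable condition on ground dependency graphs is exact (Corollary~\ref{cor:nogo}). Uniform safety keeps a simple description: on all countable graphs it coincides with order consistency (Theorems~\ref{thm:fages} and~\ref{thm:optimal}). For finitely recursive programs the only new obstruction to order consistency is the twist, and ground queries are decidable when a finite set containing the critical atoms is supplied (Theorem~\ref{thm:dec}).

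Our reduction uses atoms with many successors, and we have not determined the complexity of safety when their number is bounded. It would also be interesting to know whether safety is tractable on planar graphs, or on graphs of bounded treewidth.

\end{document}
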